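# A Welfare Theorem for Monopoly Insurance with Risk Interdependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a profit-maximizing insurer corrects the externality among interdependent agents who are free to remain uninsured. We use the model of Cohen, He and Liu, with exponential utility, private types, moral hazard and linear contracts. The insurer is a risk-neutral monopolist that can commit to randomized mechanisms and selects the equilibrium. We prove that every mechanism within $\eta$ of the optimal profit is Pareto efficient among incentive-compatible mechanisms up to $\tau+\sqrt{2\tau\eta}+\eta$ per agent, where $\tau$ is the agents' mean risk tolerance. The bound does not depend on the network, the number of agents or the size of the losses. It holds in the mean-field model, where nobody is pivotal, and the term $\tau$ is sharp. Aggregate randomness is essential. If mean effort is deterministic and the effort bounds do not bind, the insurer's problem is equivalent to one without interdependence. For bounded premiums, approximate equilibria and slightly noisy participation, we identify the randomized mean-field problem as the limit of the $N$-agent problems on well-mixed networks. For identical agents, a lottery over two levels of mean effort is optimal.

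**Keywords:** mean-field games, principal-agent problems, cyber-insurance, contracting with externalities, voluntary participation, systemic risk

**AMS Classification:** 91A16, 91B03, 91B41, 91B43, 91A65

## 1. Introduction

We study whether an insurer that only maximizes profit will correct under-investment in security when risks are interdependent. The obstacle is free riding. An insurer that makes its policyholders safer also makes the uninsured safer. The outside option then improves, and the insurer cannot charge for the gain. In a small market it can answer a refusal by changing everybody else's contract. In a large market with noisy participation, one refusal has almost no effect.

We work in the model of Cohen, He and Liu [3] and let a risk-neutral monopolist commit to random contract terms. Free riding then causes only a bounded loss. Suppose the insurer delivers an improvement with probability $1-q$ and keeps the status quo otherwise. An outsider with absolute risk aversion $\gamma$ values this gamble at no more than $\gamma^{-1}\log(1/q)$, however large the improvement is. The insurer collects a share $1-q$ of the improvement itself. Taking $q$ close to one shows that it profits from any improvement worth more than $1/\gamma$ per agent. We prove that this conclusion survives private information and moral hazard, and that it fails without aggregate randomness.

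**Literature review.** Whether insurance improves network security is a central question on cyber risk [10, 15, 18]. Khalili, Naghizadeh and Liu [8] show that pre-screening can give a positive answer in a finite market. Naghizadeh and Liu [14] show that, with quasi-linear preferences, no mechanism always reconciles optimal security, voluntary participation and budget balance. Cohen, He and Liu [3] introduce a heterogeneous mean-field version of [8]. They prove existence and uniqueness results and examine finite menus numerically. They leave general mechanisms and non-uniform networks open, and they do not study efficiency.

The closest general theory is due to Segal [17]. He traces the inefficiency of public bilateral contracts to their effect on reservation utilities. He also shows that contingent threats restore efficiency, and that noise disables these threats in large markets. His agents are risk neutral, which corresponds to $\tau=\infty$ below. The mean-field principal-agent theory of Elie, Mastrolia and Possamaï [5] and the convergence theorem of Djete [4] take reservation utilities as given, so this inefficiency does not arise there.

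Several ingredients have precedents. Matthews [12] and Maskin and Riley [11] use risk as an instrument against risk-averse buyers. Rare large penalties go back to Mirrlees [13], and Landsberger and Meilijson [9] study the screening of risk aversion by a monopoly insurer. Schlesinger and Venezian [16] study an insurer's interest in changing loss probabilities. Our influence estimate is of the kind used in [1, 6], and our neutrality argument resembles the crowding-out argument of [2]. We know of no earlier bound on the inefficiency of a profit-maximizing principal under externalities in terms of risk tolerance alone.

**Our contribution.** Throughout, utility is exponential, agents cannot hedge elsewhere, and mechanisms are evaluated at the insurer's preferred equilibrium, as the menus in [3] are. There are three contributions.

First, we prove a welfare theorem (Theorem 4.1). Take any mechanism within $\eta$ of the optimal profit. No incentive-compatible mechanism, even a compulsory one, can leave every type of potential customer as well off and earn more than $\tau+\sqrt{2\tau\eta}+\eta$ extra per agent. Here $\tau$ is the mean of $1/\gamma$. The result covers finite networks of arbitrary shape and the mean-field model, with all three type coordinates private. For one population, the power to punish individual refusals is worth at most $\tau$ times a logarithmic factor (Corollary 4.1).

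Second, we identify the large-market limit of the unrestricted $N$-agent problem (Theorem 3.1). Under a premium bound, vanishing equilibrium errors, and a condition linking participation noise to the spectrum of the network, it is a mean-field problem whose common noise is chosen by the insurer.

Third, we determine the role of this noise. Suppose mean effort is deterministic, as it is for every contract and menu in [3], and the effort bounds do not bind. Then interdependence drops out of the insurer's problem, and with observable types an optimal insurer raises nobody's security (Theorem 5.1). With common noise and identical agents, two states suffice and the bound $\tau$ is asymptotically attained (Theorem 5.2).

**Economic implications of randomization.** The insurer can charge for security because it sometimes withholds it. For one population with large stakes, every nearly optimal mechanism lets mean effort fall almost to its lowest possible level with positive probability. Efficiency thus comes with systemic risk of the insurer's own making. The welfare theorem also holds under a regulatory floor on mean effort. For identical agents, a floor at the uninsured level leaves nobody worse off than without insurance. As stakes grow, the insurer then provides the best level above the floor with probability tending to one.

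**Methodological challenges and proof techniques.** The argument above requires a rebate of $\gamma^{-1}\log(1/q)$ for each agent. When $\gamma$ is private, everybody would claim the largest rebate. We replace it by a two-point lottery whose moment generating function is minimized at the truthful report. This preserves all incentive constraints without any single-crossing condition. In the limit theorem, the difficulty is that outside options are determined on events of vanishing probability. We control them by a spectral estimate and Bessel's inequality.

**Organization.** Section 2 sets up the finite model, and Section 3 its mean-field limit. Section 4 contains the welfare theorem. Section 5 compares menus with and without aggregate risk, and Section 6 concludes. Full proofs are in the appendix.

## 2. The $N$-Agent Model

An agent's *type* $\theta=(\gamma,c,\sigma)$ lists her risk aversion, effort cost and pre-screening noise. If she exerts effort $e$ and receives a *spillover* $t$ from the others, her *security* is $e+t$. Her loss is Gaussian with mean $\mu(e+t)$ and variance $\lambda(e+t)$.

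A *contract* $k=(p,a)$ consists of a premium $p\in\mathbb R$ and terms $a=(\alpha,\beta)$. The insurer covers a fraction $\beta$ of the loss. It also refunds $\alpha$ times a signal of effort, which is Gaussian with mean $e$ and variance $\sigma^2$ and is independent of the loss. The null contract $k=0$ means no insurance. The following assumption is in force throughout.

**Assumption 2.1.**

- (A1) Efforts lie in $[0,E_{\max}]$ and terms lie in $A=[0,\bar\alpha]\times[0,\bar\beta]$, with $\bar\beta<1$. The interdependence parameter is $x\in(0,1)$.
- (A2) The functions $\mu$ and $\lambda\ge0$ are Lipschitz, convex and nonincreasing on $[0,(1+x)E_{\max}]$, and $\mu$ is strictly convex.
- (A3) Type distributions have compact support in $(0,\infty)\times[0,\infty)^2$.

As in [3], an agent who knows $k$ and $t\in[0,xE_{\max}]$ obtains expected utility $-\exp\{\gamma[p+h(\theta,a,t)]\}$, where
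$$
h(\theta,a,t)=\min_{0\le e\le E_{\max}}\Big\{(c-\alpha)e+\tfrac12\gamma\alpha^2\sigma^2+(1-\beta)\mu(e+t)+\tfrac12\gamma(1-\beta)^2\lambda(e+t)\Big\}.
$$
Let $z(\theta,a)$ minimize $(c-\alpha)z+(1-\beta)\mu(z)+\frac12\gamma(1-\beta)^2\lambda(z)$ on $[0,(1+x)E_{\max}]$. By strict convexity, her optimal effort is
$$
e(\theta,a,t)=\operatorname{Proj}_{[0,E_{\max}]}\big(z(\theta,a)-t\big).\tag{2.1}
$$
At this effort the insurer's expected payout is $r(\theta,a,t)=\alpha e+\beta\mu(e+t)$.

The functions $z,e,h,r$ are continuous, and $e,h,r$ are uniformly Lipschitz in $t$. Raising $\alpha$ or lowering $\beta$ adds a nonincreasing function to the objective defining $z$. Hence $z$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$.

There are $N$ agents with independent private types $\theta_i\sim\pi_i$, and $\Theta_i$ is the support of $\pi_i$. Spillovers are $t_i=\sum_jw_{ij}e_j$. The matrix $W=(w_{ij})$ is nonnegative, with zero diagonal and row sums at most $x$. Each agent is independently *unreachable* with probability $\delta\in[0,1)$. The network of [3] has $w_{ij}=x/(N-1)$ for $i\ne j$, and there $\delta=0$.

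**Definition 2.1.** In a *mechanism* $M$, each agent reports a type in $\Theta_i$ or refuses by reporting $\varnothing$. Unreachable agents report $\varnothing$. A random signal is then drawn, and a Borel function of the reports and the signal assigns the contracts. Premiums are bounded by a constant that may depend on $M$. An agent who reports $\varnothing$ receives the null contract.

Efforts are chosen once the contracts are known, and each agent responds to her actual spillover. Thus $e_i=e(\theta_i,a_i,t_i)$ for all $i$. By (2.1) this system is a contraction in the supremum norm, so it has a unique solution.

Suppose agent $i$ has type $\theta$ and reports $\theta'\in\Theta_i\cup\{\varnothing\}$, while the other reachable agents report truthfully. Her expected *disutility* is
$$
U_i^M(\theta,\theta')=\mathbb E\exp\{\gamma[p_i+h(\theta,a_i,t_i)]\}.
$$
The constraints, for all $i$ and all $\theta,\theta'\in\Theta_i$, are
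$$
\textbf{IC:}\quad U_i^M(\theta,\theta)\le U_i^M(\theta,\theta'),\qquad\qquad \textbf{IR:}\quad U_i^M(\theta,\theta)\le U_i^M(\theta,\varnothing).
$$
A mechanism is *feasible* if both hold, and *$\varepsilon$-feasible* if both hold up to an additive $\varepsilon$. By the revelation principle, richer message spaces add no equilibrium outcomes. The per-capita profit under truthful reporting and the *mean risk tolerance* are
$$
J(M)=\frac1N\sum_i\mathbb E[p_i-r(\theta_i,a_i,t_i)],\qquad \tau=\frac1N\sum_i\mathbb E[1/\gamma_i].
$$

## 3. Lower-Level Mean-Field Model with a Public Signal

### 3.1. Mean-Field Mechanisms

The population consists of $n$ observable classes. Class $u$ has mass $\rho_u>0$, with $\sum_u\rho_u=1$, and a type law $\pi_u$ with support $\Theta_u$. If $m\in[0,E_{\max}]^n$ is the vector of mean efforts, class $u$ receives the spillover $(Xm)_u$. Here $X=(x_{uv})$ is nonnegative with row sums at most $x$. The model of [3] is the case $n=1$, $X=x$.

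**Definition 3.1.** A *mean-field mechanism* is a family of Borel maps
$$
k_u=(p_u,a_u):\Theta_u\times[0,1]^2\to\mathbb R\times A
$$
with bounded premiums. An agent of class $u$ who reports $\theta'$ receives $k_u(\theta',\omega,\zeta)$. The common signal $\omega$ and her individual signal $\zeta$ are independent and uniform, and are drawn after she reports. Refusal yields the null contract.

The mean effort $m(\omega)$ solves
$$
m_u=\int_{\Theta_u}\int_0^1e\big(\theta,a_u(\theta,\omega,\zeta),(Xm)_u\big)\,d\zeta\,\pi_u(d\theta),\qquad u=1,\dots,n.\tag{3.1}
$$
This is again a contraction, so $m(\omega)$ is unique and measurable.

We define $U_u^M$, IC and IR as before, with spillover $(Xm(\omega))_u$. We define $J$ and $\tau$ by averaging over classes with weights $\rho_u$. An agent's report now has no effect on her spillover. In particular, she enjoys the same spillover if she refuses.

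We call a mechanism *steady* if $m(\omega)$ is almost surely constant. Any contract or finite menu of [3], with terms in $A$ and together with one of its equilibria, defines a feasible steady mechanism.

### 3.2. Convergence of the $N$-Agent Problem

**Assumption 3.1.**

- (N1) The $N$ agents form classes of sizes $N_u$, with $N_u/N\to\rho_u$. Each agent $i$ in class $u$ has $\pi_i=\pi_u$ and $\sum_{j\in v}w_{ij}=x_{uv}$ for every class $v$.
- (N2) Let $\overline W_{ij}=x_{uv}/N_v$ for $i\in u$, $j\in v$, and let $\kappa_N=\|W-\overline W\|_{2\to2}+N^{-1/2}$. The probability $\delta_N>0$ of being unreachable satisfies $\delta_N\to0$ and $\kappa_N^2/\delta_N\to0$.
- (N3) The equilibrium errors satisfy $\varepsilon_N\to0$ and $(\kappa_N+\delta_N)/\varepsilon_N\to0$.

**Remark 3.1.** For the network of [3], the last condition in (N2) reads $N\delta_N\to\infty$, the regime considered by Segal [17]. For uniformly weighted $d$-regular graphs whose nontrivial adjacency eigenvalues are $O(\sqrt d)$, it holds when $d\delta_N\to\infty$. The network need not be dense.

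For $P>0$, let $V_N^P$ be the supremum of $J$ over $\varepsilon_N$-feasible mechanisms with $|p_i|\le P$. Let $V^P$ be the supremum over feasible mean-field mechanisms with the same bound.

**Theorem 3.1.** *Suppose Assumption 3.1 holds, and fix $P>0$.*

1. *Let $M_N$ be $\varepsilon_N$-feasible with premiums bounded by $P$. Along a subsequence, its profit and the law of its class-average efforts converge to those of a feasible mean-field mechanism with premiums bounded by $P$.*
2. *$V_N^P\to V^P$, and $V^P$ is attained.*

*Sketch of the proof.* Bessel's inequality shows that the law of mean effort is nearly independent of a typical agent's type, and of whether she refuses. Threats against individuals therefore disappear in the limit. Randomness in mean effort may remain, and it becomes the signal $\omega$. Conversely, a mean-field mechanism can be offered to the $N$ agents unchanged. See Appendix A.1. ∎

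As $P\to\infty$, the values $V^P$ increase to the unrestricted mean-field value.

## 4. Upper-Level Insurer's Problem: The Welfare Theorem

The definitions below and Section 4.1 apply to both the $N$-agent and the mean-field model. We drop the index $i$ or $u$, and conditions on types are understood for every agent or class.

We use two operations on mechanisms.

- *Mixing.* After the reports, the common signal selects $M$ with probability $q$ and $M'$ otherwise.
- *Surcharging.* Given a bounded random variable $\xi$, each agent who reports $(\gamma',c',\sigma')$ pays the extra amount $\xi/\gamma'$, with an independent copy of $\xi$. The amount may be negative.

**Definition 4.1.** A class $\mathfrak M$ of mechanisms is *stable* if it is closed under both operations. Its *value* $V$ is the supremum of $J$ over its feasible members. A feasible $M\in\mathfrak M$ is *$\eta$-optimal* if $J(M)\ge V-\eta$. Its *deadweight loss* is
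$$
\mathcal L(M)=\sup\big\{J(M')-J(M):\ M'\in\mathfrak M\text{ satisfies IC, and }U^{M'}(\theta,\theta)\le U^M(\theta,\theta)\text{ for all }\theta\big\}.
$$

**Remark 4.1.** The quantity $\mathcal L$ measures in money the distance from interim incentive efficiency [7]. The competitor $M'$ need not satisfy IR, so it may be compulsory insurance. If $\delta>0$, the comparison concerns reachable agents only.

The class of all mechanisms is stable. So is the class in which each contract depends only on its holder's report and the signals, and so is the class in which mean effort stays above a given floor. The value is always bounded above, because IR and Jensen's inequality give $J\le\max h-\min(h+r)$.

### 4.1. Efficiency of Profit Maximization

**Theorem 4.1.** *Under Assumption 2.1, consider either the $N$-agent model, for any $N$, $W$ and $\delta$, or the mean-field model. In any stable class, every $\eta$-optimal mechanism satisfies*
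$$
\mathcal L(M)\le\tau+\sqrt{2\tau\eta}+\eta .
$$
*In particular, every optimal mechanism has $\mathcal L(M)\le\tau$.*

Section 5.3 shows that $\tau$ cannot be replaced by a smaller multiple of $\tau$. The theorem follows from one inequality.

**Proposition 4.1.** *Let $M$ and $M'$ belong to a stable class. Suppose that $M$ is feasible, that $M'$ satisfies IC, and that $U^{M'}(\theta,\theta)\le U^M(\theta,\varnothing)$ for all $\theta$. Then*
$$
V\ge qJ(M)+(1-q)J(M')-\tau\log(1/q)\qquad\text{for every }q\in(0,1).\tag{4.1}
$$

*Sketch of the proofs.* Mix $M$ and $M'$. A refusing agent's disutility is then at least $q$ times its value under $M$. It therefore suffices to multiply each truthful disutility by $q$ without rewarding false reports. We construct a surcharge that does this at a cost arbitrarily close to $\tau\log(1/q)$. Optimizing over $q$ gives the theorem. See Appendix A.2. ∎

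**Remark 4.2.** Random surcharges are needed only because $\gamma$ is private. The sure rebate $\log(1/q)/\gamma_{\min}$ also preserves IC and restores IR. It gives the same bounds with $1/\gamma_{\min}$ in place of $\tau$.

**Remark 4.3.** Under complete information the bound extends beyond exponential utility. As in [17], take a finite set of trade profiles with total surplus $S$, and let $b_i$ be the money payoff of agent $i$ when she alone refuses. Give her a $C^2$ utility $v_i$ on $\mathbb R$ with $v_i'>0$ and $-v_i''/v_i'\ge\gamma_i>0$.

A principal who draws the profile from a law $\nu$ and fully insures the signers earns $\int S\,d\nu-\sum_iy_i$, where $v_i(y_i)=\int v_i(b_i)\,d\nu$. At a maximizing $\nu$, differentiate in the direction of an efficient profile. This gives
$$
\max S-\int S\,d\nu\le\sum_i\frac{\sup v_i-v_i(y_i)}{v_i'(y_i)}\le\sum_i\frac1{\gamma_i},
$$
where the last step uses $v_i'(y+s)\le v_i'(y)e^{-\gamma_is}$ for $s\ge0$.

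### 4.2. Comparison with Pivotal Threats

Consider all mean-field mechanisms, with $n=1$, $X=x$ and private types. Let $\underline m$ be the mean effort when everybody holds the terms $a_0=(0,\bar\beta)$. No mechanism produces a lower mean effort (Appendix A.3). Write $h_0(\theta,m)=h(\theta,0,xm)$ for an outsider's cost. It is strictly decreasing in $m$, by (A2).

An insurer that could answer any single refusal by driving mean effort to $\underline m$ would have the value
$$
V^{\rm piv}=\sup\big\{J(M):\ M\text{ satisfies IC, and }U^M(\theta,\theta)\le e^{\gamma h_0(\theta,\underline m)}\text{ for all }\theta\big\}.
$$
Reservation utilities are fixed in this problem, so it involves no free riding.

Let $M_0$ give everybody the terms $a_0$ at the premium $\min_\theta[h_0(\theta,\underline m)-h(\theta,a_0,x\underline m)]$. Put
$$
D_0=V^{\rm piv}-J(M_0),\qquad R=\tau\big(1+\log^+(D_0/\tau)\big).
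$$

**Corollary 4.1.** *In this setting, $0\le V^{\rm piv}-V\le R$. Moreover, let $0<d\le E_{\max}-\underline m$ and $\Delta=\min_\theta[h_0(\theta,\underline m)-h_0(\theta,\underline m+d)]>0$. Then every $\eta$-optimal mechanism satisfies*
$$
\mathbb P(m<\underline m+d)\ge e^{-\gamma_{\max}(R+\eta)}-e^{-\gamma_{\min}\Delta}.\tag{4.2}
$$

*Sketch of the proof.* Apply (4.1) with $M=M_0$. If low effort were rarer than (4.2) allows, a uniform rise in premiums would produce a profit above $V^{\rm piv}$. See Appendix A.3. ∎

**Remark 4.4 (Large stakes).** Replace $(\gamma,\sigma^2,\lambda)$ by $(s\gamma,\sigma^2/s,\lambda/s)$. In per-unit terms, this describes firms that have unchanged risk aversion and consist of $s$ independent, separately audited units.

The functions $e,h,r$ do not change, so neither does any equilibrium or profit in [3]. But $\tau$ is divided by $s$, while $D_0$ stays bounded. Hence $R=O(s^{-1}\log s)$. For $\eta=O(1/s)$, the first term in (4.2) decays at most polynomially in $s$ and the second decays exponentially. The right side is therefore positive for large $s$.

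## 5. Menus with and without Aggregate Risk

### 5.1. Steady Mechanisms

Steady mechanisms are not closed under mixing, so Theorem 4.1 does not apply to them. We describe them when the effort bounds do not bind.

**Assumption 5.1.** The minimum $z_-$ and the maximum $z_+$ of $z(\theta,a)$, over all types and terms, satisfy $z_+\le E_{\max}$ and $xz_+\le z_-$.

**Theorem 5.1.** *Consider the mean-field model under Assumption 5.1.*

1. *The substitution $p\mapsto p+\alpha(Xm)_u$ is a bijection from the feasible steady mechanisms for $X$ onto those for $X=0$. It preserves the profit, the terms $(\alpha,\beta)$, and every agent's security.*
2. *Suppose types are observable, that is, each $\Theta_u$ is a single point. Then a most profitable feasible steady mechanism exists. Under every such mechanism, each agent's security is almost surely at most its level in the market without insurance.*

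*Sketch of the proof.* A constant spillover crowds out own effort one for one. It saves the same effort cost inside and outside every contract, and a change of premium offsets its effect on the refund. See Appendix A.4. ∎

**Remark 5.1.** Section 4 of [3] suggests that stronger interdependence leads the insurer to restrict coverage so that agents internalize the externality. The substitution above maps menus of $K$ contracts to menus of $K$ contracts. So under Assumption 5.1, with unrestricted premiums and the best-equilibrium criterion, optimal coverage does not depend on interdependence at all. This statement does not cover the numerical examples of [3] that have $x\ge1$ or binding effort bounds.

### 5.2. Identical Agents

Let $n=1$, $X=x$ and $\Theta=\{\theta\}$, so that $\tau=1/\gamma$. We write $h_0(m)$ for $h_0(\theta,m)$.

Say that a law $\chi$ on $A$ *implements* $m$ if $\int e(\theta,a,xm)\,\chi(da)=m$. The set of such pairs $(m,\chi)$ is compact. Hence the set $I$ of implementable efforts is compact, and the *social cost*
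$$
T(m)=\min\Big\{\int(h+r)(\theta,a,xm)\,\chi(da):\ \chi\text{ implements }m\Big\}
$$
is bounded and lower semicontinuous on $I$.

Fix a floor $\ell\in I$, and consider the stable class of mechanisms with $m\ge\ell$ almost surely. The choice $\ell=\underline m$ imposes no restriction. Put
$$
I_\ell=I\cap[\ell,E_{\max}],\qquad T_*=\min_{I_\ell}T,\qquad D=T(\ell)-T_* .
$$

**Theorem 5.2.** *For identical agents and the floor $\ell$,*
$$
V=\max_{\nu\in\mathcal P(I_\ell)}\Big\{\tau\log\int e^{h_0/\tau}\,d\nu-\int T\,d\nu\Big\},\tag{5.1}
$$
*and some optimal mechanism uses at most two values of $m$.*

*Suppose $D>0$, and let $\tau\to0$ as in Remark 4.4. Then the following hold, uniformly over optimal mechanisms $M$.*

1. *$\mathcal L(M)=(1-o(1))\,\tau$.*
2. *$V=h_0(\ell)-T_*-\tau\big(1+\log(D/\tau)\big)+o(\tau)$.*
3. *For every sufficiently small fixed $d>0$, $\mathbb P(m<\ell+d)=(1+o(1))\,\tau/D$. Outside this event, $T(m)-T_*$ is almost surely exponentially small in $1/\tau$.*

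*Sketch of the proof.* The insurer covers its customers fully against the common signal and charges them an outsider's certainty equivalent. This gives (5.1). The asymptotics follow from its first-order condition. See Appendix A.5. ∎

### 5.3. An Explicit Example

Take $x=\frac12$, $E_{\max}=5$, $\mu(z)=e^{3-z}$, a constant $\lambda$, $c=1$, $\sigma=0$, $\bar\alpha=\frac34$ and $\bar\beta=\frac12$. Then
$$
z(\theta,a)=3+\log\frac{1-\beta}{1-\alpha}\in[3-\log2,\ 3+\log4],
$$
so Assumption 5.1 holds. Jensen's inequality gives
$$
T(m)\ge m+e^{3-3m/2}+\gamma\lambda/8 .
$$
Equality holds when $|3m/2-3|\le\log2$, because these efforts are implemented by a single contract with $\beta=\frac12$. The uninsured mean effort is $2$, the efficient one is $m^*=2+\frac23\log\frac32$, and $\underline m=2-\frac23\log2$.

- *Steady mechanisms.* The best terms are $\alpha=\beta=\frac12$, which give $m=2$. The deadweight loss is $\frac13-\frac23\log\frac32\approx0.063$ for every $\tau$. No bound proportional to $\tau$ can therefore hold for steady mechanisms.
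- *All mechanisms.* Here $D=D_0=\frac43-\frac23\log3>0$ and $V^{\rm piv}=h_0(\underline m)-T_*$. By Theorem 5.2, the bounds $\mathcal L\le\tau$ and $V^{\rm piv}-V\le R$ are both attained up to $o(\tau)$.
- *The floor $\ell=2$.* Mean effort is never below its uninsured level, so IR leaves every agent at least as well off as without insurance. Under any optimal mechanism, $m\to m^*$ in probability as $\tau\to0$.

## 6. Conclusions and Future Outlook

In this model, what a large-market insurer does for security depends on whether it can make aggregate security random. If it cannot, and efforts are interior, it ignores the externality. If it can, profit maximization leaves a deadweight loss of at most the mean risk tolerance. For one population with large stakes, it does so by occasionally letting security fall almost to the lowest attainable level.

The results require a risk-neutral monopolist with commitment power, and agents who cannot insure against its signal elsewhere. We do not know how the bound changes under a capital constraint or under competition. Two further questions remain open: a welfare theorem for the worst-equilibrium criterion of [3], and a version of Theorem 3.1 for exact equilibria.

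## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

Write $\kappa=\kappa_N$ and $\delta=\delta_N\le\frac12$, and let $u(i)$ be the class of agent $i$. Constants $C$ depend only on $P$ and the primitives. Every row of $W$ has Euclidean norm at most $C\kappa$, so also $w_{ij}\le C\kappa$. By (N2), $N\delta\ge\delta/\kappa^2\to\infty$.

**Step 1. Two estimates on spillovers.** Let $m^N$ be the vector of class-average efforts, and put $Y_i=|t_i-(Xm^N)_{u(i)}|$. Since $(\overline We)_i=(Xm^N)_{u(i)}$, every realization satisfies
$$
\sum_iY_i^2=\|(W-\overline W)e\|_2^2\le\kappa^2NE_{\max}^2 .
$$
Let $\mathbf i$ be an independent, uniformly chosen member of class $u$. By the Cauchy–Schwarz inequality,
$$
\mathbb E[Y_{\mathbf i}\mid \mathbf i\text{ reachable}]\le C\kappa,\qquad \mathbb E[Y_{\mathbf i}\mid \mathbf i\text{ unreachable}]\le C\kappa/\sqrt\delta.\tag{A.1}
$$

Next, change the true type of agent $i$, keeping all contracts and all other types fixed. By (2.1), the largest change $b$ in another agent's effort satisfies $b\le E_{\max}\max_jw_{ji}+xb$. Hence
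$$
t_i\text{ changes by at most }C\kappa.\tag{A.2}
$$

**Step 2. Reduction of the constraints.** Under truthful play of $M_N$, let $Q_u^N(\theta)$ be the law of $(k_{\mathbf i},m^N)$ when $\mathbf i$ is reachable and has type $\theta$. By independence, it is defined for every $\theta\in\Theta_u$. Let $\nu_u^N$ be the law of $m^N$ when $\mathbf i$ is unreachable. Define
$$
\Phi(\theta,Q)=\int e^{\gamma[p+h(\theta,a,(Xm)_u)]}\,Q(dk,dm),\qquad \Phi_0(\theta,\nu)=\int e^{\gamma h(\theta,0,(Xm)_u)}\,\nu(dm).
$$
Both functions are jointly continuous, with the weak topology on laws.

Let $\bar U$ be the average of $U_i^{M_N}$ over class $u$. It satisfies IC and IR up to $\varepsilon_N$. A type $\theta$ reporting $\theta'$ generates the same contracts as a truthful type $\theta'$. A refusing agent generates the same contracts as an unreachable one. So (A.1) and (A.2) give
$$
|\bar U(\theta,\theta')-\Phi(\theta,Q_u^N(\theta'))|\le b_N(\theta'),\qquad |\bar U(\theta,\varnothing)-\Phi_0(\theta,\nu_u^N)|\le C\kappa/\sqrt\delta,\tag{A.3}
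$$
for a function $b_N$ with $\int b_N\,d\pi_u\le C\kappa$.

**Step 3. Vanishing influence.** Let $Z_i$ record the type and reachability of agent $i$. Take a continuous $f$ on $[0,E_{\max}]^n$ and put $\bar f=\mathbb Ef(m^N)$. The $Z_i$ are independent, so the variables $\mathbb E[f(m^N)\mid Z_i]-\bar f$ are projections of $f(m^N)$ onto mutually orthogonal subspaces. Their squared norms sum to at most $\|f\|_\infty^2$. Averaging over class $u$ and using Jensen's inequality, we get
$$
(1-\delta)\int\Big(\int f\,dQ_u^N(\theta)-\bar f\Big)^2\pi_u(d\theta)+\delta\Big(\int f\,d\nu_u^N-\bar f\Big)^2\le\frac{\|f\|_\infty^2}{N_u}.\tag{A.4}
$$

All spaces involved are compact. Pass to a subsequence along which the law of $m^N$ converges to some $\nu$, and $\pi_u(d\theta)Q_u^N(\theta)$ converges to some $\Lambda_u=\pi_u(d\theta)Q_u(\theta)$ for each $u$. By (A.4), the $m$-marginal of $Q_u(\theta)$ is $\nu$ for almost every $\theta$. Since $N\delta\to\infty$, we also have $\nu_u^N\to\nu$.

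**Step 4. Construction of the limit mechanism.** Multiply the approximate IC inequality by a continuous $g(\theta,\theta')\ge0$ and integrate against $\pi_u\otimes\pi_u$. By (A.3), each side is, up to $o(1)$, the integral of a fixed continuous function against $\pi_u(d\theta)Q_u^N(\theta)$. We may therefore pass to the limit. The same argument applies to IR. Thus, for almost all $\theta$ and $\theta'$,
$$
\Phi(\theta,Q_u(\theta))\le\Phi(\theta,Q_u(\theta')),\qquad\Phi(\theta,Q_u(\theta))\le\Phi_0(\theta,\nu).\tag{A.5}
$$

Let $\mathcal S$ be the support of the law of $(\theta,Q_u(\theta))$. The conditions (A.5), and the condition that the $m$-marginal be $\nu$, are closed. They therefore hold for all points, or pairs of points, of $\mathcal S$. The projection of $\mathcal S$ on $\Theta_u$ is compact and has full measure, so it equals $\Theta_u$.

On the null set where $(\theta,Q_u(\theta))\notin\mathcal S$, redefine $Q_u(\theta)$ by a Borel selection from $\mathcal S$. Such a selection exists by the Kuratowski–Ryll-Nardzewski theorem. Now (A.5) and the marginal condition hold for all types.

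By the definition of $m^N$, we have $\mathbb E[f(m^N)(e_{\mathbf i}-m_u^N)]=0$ for every continuous $f$. Using (A.1) and $\delta\to0$, we obtain
$$
\int f(m)\big[e(\theta,a,(Xm)_u)-m_u\big]\,d\Lambda_u=0.\tag{A.6}
$$

Disintegrate $Q_u(\theta)=Q_u(\theta,m;dk)\,\nu(dm)$, jointly measurably in $(\theta,m)$. Choose $\hat m(\omega)$ with law $\nu$. Choose a Borel map $k_u(\theta,\omega,\zeta)$ whose law in $\zeta$ is $Q_u(\theta,\hat m(\omega);\cdot)$.

By (A.6), $\hat m(\omega)$ solves (3.1) almost surely, so it is the mean effort of this mechanism. By (A.5) the mechanism is feasible. Finally, (A.1) gives
$$
J(M_N)\to\sum_u\rho_u\int\big[p-r(\theta,a,(Xm)_u)\big]\,d\Lambda_u,
$$
which is its profit. This proves part 1, and hence $\limsup V_N^P\le V^P$.

**Step 5. The lower bound.** Take a feasible mean-field mechanism with premiums bounded by $P$. In the finite market, give agent $j$ the contract $k_{u(j)}(\theta_j',\omega,\zeta_j)$ when she reports $\theta_j'$.

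Fix $\omega$, an agent $i$, and her type and report, and write $m=m(\omega)$. Put $\tilde e_i=m_{u(i)}$. For $j\ne i$, put
$$
\tilde e_j=e\big(\theta_j,a_{u(j)}(\theta_j,\omega,\zeta_j),(Xm)_{u(j)}\big).
$$
These variables are independent, with means $m_{u(j)}$. By (N1), for every agent $l$,
$$
t_l-(Xm)_{u(l)}=\sum_jw_{lj}(e_j-\tilde e_j)+\sum_jw_{lj}(\tilde e_j-m_{u(j)}).
$$
Let $b=\max_l\mathbb E|t_l-(Xm)_{u(l)}|$. The second sum has standard deviation at most $C\kappa$. In the first sum, the term $j=i$ is at most $C\kappa$ in absolute value, and $\mathbb E|e_j-\tilde e_j|\le b+\delta E_{\max}$ for $j\ne i$. Thus $b\le xb+C(\kappa+\delta)$, and so $b\le C(\kappa+\delta)$.

All disutilities are therefore within $C(\kappa+\delta)$ of their mean-field values, and the profit converges. By (N3), the mechanism is $\varepsilon_N$-feasible for large $N$. Hence $\liminf V_N^P\ge V^P$. Part 1, applied to an asymptotically optimal sequence, shows that $V^P$ is attained. ∎

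### A.2. Proofs of Proposition 4.1 and Theorem 4.1

**Step 1. A truthful rebate.** We claim that for $q\in(0,1)$ and $\iota>0$ there is a two-valued random variable $\xi$ such that
$$
\xi\ge\log q-\iota,\qquad\mathbb Ee^{\xi}=q,\qquad\mathbb Ee^{s\xi}\ge q\quad\text{for all }s\in\mathbb R.\tag{A.7}
$$
For $L>0$ and $b\ge0$, put
$$
\psi_L(b)=q\,\frac{be^{-L}+Le^{b}}{L+b},\qquad b_0=\log(1/q)+\iota .
$$
Then $\psi_L(0)=q<1$, while $\psi_L(b_0)\to e^\iota>1$ as $L\to\infty$. For large $L$ there is thus some $b\in(0,b_0)$ with $\psi_L(b)=1$. Define
$$
\mathbb P(\xi=L)=\frac{qbe^{-L}}{L+b},\qquad\mathbb P(\xi=-b)=\frac{qLe^{b}}{L+b}.
$$
Then $\xi\ge-b_0$, $\mathbb Ee^\xi=q$ and $\mathbb E[\xi e^\xi]=0$. Taking expectations in $e^{s\xi}\ge e^\xi\big(1+(s-1)\xi\big)$ gives the last part of (A.7).

**Step 2. Proof of (4.1).** Let $M''$ be obtained by mixing $M$ and $M'$ with probabilities $q$ and $1-q$, and then surcharging with $\xi$. It belongs to the stable class. Premiums do not affect efforts, and $\xi$ is independent of everything else. In both models, therefore,
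$$
U^{M''}(\theta,\theta')=\mathbb E\big[e^{(\gamma/\gamma')\xi}\big]\,\Big(qU^M(\theta,\theta')+(1-q)U^{M'}(\theta,\theta')\Big).
$$
Both factors are positive. The first is minimized at $\theta'=\theta$ by (A.7). So is the second, because $M$ and $M'$ satisfy IC. Hence $M''$ satisfies IC.

At the truthful report the first factor equals $q$. By IR for $M$ and the hypothesis on $M'$, the second is at most $U^M(\theta,\varnothing)$. Disutilities are positive, so
$$
U^{M''}(\theta,\theta)\le qU^M(\theta,\varnothing)\le qU^M(\theta,\varnothing)+(1-q)U^{M'}(\theta,\varnothing)=U^{M''}(\theta,\varnothing).
$$
Thus $M''$ is feasible.

The surcharge changes the profit by $(1-\delta)\tau\,\mathbb E\xi\ge\tau(\log q-\iota)$, with $\delta=0$ in the mean-field model. Hence
$$
V\ge J(M'')\ge qJ(M)+(1-q)J(M')+\tau(\log q-\iota).
$$
Letting $\iota\to0$ proves Proposition 4.1.

**Step 3. Proof of Theorem 4.1.** Let $M$ be $\eta$-optimal, and let $M'$ be any competitor in the definition of $\mathcal L(M)$. Since $U^{M'}(\theta,\theta)\le U^M(\theta,\theta)\le U^M(\theta,\varnothing)$, Proposition 4.1 applies.

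Put $s=(J(M')-J(M))/\tau$ and $v=\eta/\tau$. If $s\le1$ there is nothing to prove. Otherwise, (4.1) with $q=1/s$ gives
$$
s-1-\log s\le v .
$$
The left side is strictly increasing for $s\ge1$. At $s_0=1+\sqrt{2v}+v$ it is at least $v$, because $s_0\le e^{\sqrt{2v}}$. Hence $s\le s_0$, which is the stated bound. ∎

### A.3. Proof of Corollary 4.1

By the monotonicity of $z$, we have $e(\theta,a,t)\ge e(\theta,a_0,t)$. So any solution of (3.1) satisfies
$$
m-\int e(\theta,a_0,xm)\,d\pi\ge0 .
$$
The left side is strictly increasing in $m$ and vanishes at $\underline m$. Hence $m\ge\underline m$. Every feasible mechanism is therefore admissible for $V^{\rm piv}$, and $V\le V^{\rm piv}$.

The mechanism $M_0$ is feasible, and $U^{M_0}(\theta,\varnothing)=e^{\gamma h_0(\theta,\underline m)}$. Apply Proposition 4.1 to $M_0$ and to each $M'$ admissible for $V^{\rm piv}$. This gives
$$
V\ge V^{\rm piv}-qD_0-\tau\log(1/q).
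$$
If $D_0>\tau$, take $q=\tau/D_0$. Otherwise use $V\ge J(M_0)$. In both cases $V^{\rm piv}-V\le R$.

Now let $M$ be $\eta$-optimal, and put $s=\mathbb P(m<\underline m+d)+e^{-\gamma_{\min}\Delta}$. If $s\ge1$, then (4.2) holds. Suppose $s<1$. By IR,
$$
U^M(\theta,\theta)\le U^M(\theta,\varnothing)\le s\,e^{\gamma h_0(\theta,\underline m)} .
$$
Raise all premiums by $b=\log(1/s)/\gamma_{\max}$. This multiplies the disutility of type $\theta$ from every type report by $e^{\gamma b}\le1/s$. The resulting mechanism is admissible for $V^{\rm piv}$. Hence $b\le V^{\rm piv}-J(M)\le R+\eta$, which is (4.2). ∎

### A.4. Proof of Theorem 5.1

**Step 1. Neutrality.** By (2.1), every effort is at most $z_+$. Every spillover is then at most $xz_+\le z_-$. So the projection in (2.1) is inactive, including after a false report or a refusal. An agent's security is therefore $z(\theta,a)$, and
$$
h(\theta,a,t)=h(\theta,a,0)-(c-\alpha)t,\qquad r(\theta,a,t)=r(\theta,a,0)-\alpha t.\tag{A.8}
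$$
Equation (3.1) becomes $(\mathrm{Id}+X)\,m(\omega)=\bar z(\omega)$, where $\bar z_u(\omega)$ is the mean of $z(\theta,a)$ in class $u$. The matrix $\mathrm{Id}+X$ is invertible. So a mechanism is steady exactly when $\bar z$ is almost surely constant. This property involves neither $X$ nor the premiums.

For a steady mechanism, put $t=(Xm)_u$ and $\hat p=p+\alpha t$ in class $u$. The substitution is invertible, because $t$ is determined by the terms, and it fixes the null contract. By (A.8),
$$
p+h(\theta,a,t)=\hat p+h(\theta,a,0)-ct,\qquad p-r(\theta,a,t)=\hat p-r(\theta,a,0).
$$
So the profits agree. The disutilities of type $\theta$ differ by the factor $e^{-\gamma ct}$, which is the same for all reports and for refusal. Thus IC and IR are preserved in both directions.

**Step 2. Observable types.** By Step 1 we may take $X=0$. Let $\theta$ be the type of a class. By IR and Jensen's inequality, the profit per agent from this class is at most
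$$
h(\theta,0,0)-\mathbb E\,S(a),\qquad\text{where } S(a)=(h+r)(\theta,a,0).
$$
A fixed minimizer of $S$, sold at the premium that makes IR bind, attains the maximum of this bound. So an optimal steady mechanism exists, and every optimal one uses minimizers of $S$ almost surely.

Let $f(z)=cz+\mu(z)+\frac12\gamma\lambda(z)$. Its unique minimizer is the uninsured security $z^0=z(\theta,0)$. With $z=z(\theta,a)$,
$$
S(a)=f(z)-\tfrac12\gamma\big(1-(1-\beta)^2\big)\lambda(z)+\tfrac12\gamma\alpha^2\sigma^2 .
$$
Suppose $z>z^0$. Since $z(\theta,(0,\beta))\le z^0$, continuity gives some $\alpha'\in[0,\alpha)$ with $z(\theta,(\alpha',\beta))=z^0$. Replacing $\alpha$ by $\alpha'$ strictly lowers the first term and does not raise the other two. So every minimizer of $S$ has $z\le z^0$. ∎

### A.5. Proof of Theorem 5.2

**Step 1. The variational formula.** Let $F(\nu)$ be the expression maximized in (5.1), and let $y(\nu)=\tau\log\int e^{h_0/\tau}d\nu$.

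Consider a mechanism in the class, and let $\nu$ be the law of its mean effort. Given $\omega$, the law of its terms implements $m(\omega)$. By Jensen's inequality,
$$
J(M)=\mathbb E[p+h]-\mathbb E[h+r]\le\tau\log U^M(\theta,\theta)-\int T\,d\nu.\tag{A.9}
$$
If $M$ is feasible, IR gives $\tau\log U^M(\theta,\theta)\le y(\nu)$, so $J(M)\le F(\nu)$.

The planar set
$$
K=\{(e^{h_0(m)/\tau},s):\ m\in I_\ell,\ T(m)\le s\le\sup T\}
$$
is compact. The function $(b,s)\mapsto\tau\log b-s$ attains its maximum over the convex hull of $K$ at a boundary point. Such a point lies on a supporting line, so it is a convex combination of at most two points of $K$. Hence $F$ has a maximizer $\nu$ with at most two atoms.

Let $\omega$ draw $m$ from this $\nu$, and let $\zeta$ draw $a$ from a law attaining $T(m)$. Charge $p=y(\nu)-h(\theta,a,xm)$. Then IR binds and $J=F(\nu)$. This proves (5.1).

Now let $M$ be any optimal mechanism. Its law $\nu$ maximizes $F$, and both inequalities above are equalities. By (A.9), a competitor in the definition of $\mathcal L(M)$ earns at most $y(\nu)-T_*$. It earns this amount by implementing a minimizer of $T$ with $p+h=y(\nu)$. Therefore
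$$
\mathcal L:=\mathcal L(M)=\int T\,d\nu-T_* .
$$

**Step 2. The first-order condition.** Subtract constants from $h_0$ and $T$ so that $h_0(\ell)=0$ and $T_*=0$. Put $B=\tau e^{-y(\nu)/\tau}$ and $g=\tau-\mathcal L\le\tau$. Differentiating $F$ at $\nu$ toward the point mass at $m$ gives
$$
Be^{h_0(m)/\tau}\le T(m)+g\qquad\text{for all }m\in I_\ell.\tag{A.10}
$$
Both sides have $\nu$-integral $\tau$, so equality holds $\nu$-almost everywhere.

At a minimizer of $T$, (A.10) gives $g>0$. At $m=\ell$, it gives $B\le D+g$. Since $h_0\le0$ on $I_\ell$, it follows that $T\le D$ almost everywhere.

For small $d>0$, put $\Delta_d=-h_0(\ell+d)>0$. The equality case of (A.10) gives
$$
T(m)+g\le(D+\tau)e^{-\Delta_d/\tau}\qquad\text{for $\nu$-almost every }m\ge\ell+d.\tag{A.11}
$$

**Step 3. Asymptotics.** By lower semicontinuity, every small $d>0$ satisfies $T\ge D/2$ on $I_\ell\cap[\ell,\ell+d)$. Fix such a $d$, and put $q=\nu([\ell,\ell+d))$.

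We have $qD/2\le\mathcal L<\tau$, so $q<1$ for small $\tau$. Then (A.11) applies to at least one point, and so $g$ is exponentially small in $1/\tau$. This proves part 1. The second claim of part 3 is (A.11) itself.

Since $T\le D$ almost everywhere, (A.11) gives $\mathcal L\le Dq+o(\tau)$. Hence $q\ge(1-o(1))\tau/D$.

For the reverse bound, fix $\iota\in(0,D)$. Choose $d'\in(0,d]$ with $T\ge D-\iota$ on $I_\ell\cap[\ell,\ell+d')$. By (A.11) for $d'$, the law $\nu$ does not charge $[\ell+d',\ell+d)$ when $\tau$ is small. Thus $(D-\iota)q\le\mathcal L<\tau$. Since $\iota$ is arbitrary, this completes part 3.

Because $q>0$, equality holds in (A.10) at some point of $[\ell,\ell+d')$. This gives $B\ge D-\iota$. Together with $B\le D+\tau$, it shows that $B\to D$. In the normalization of Step 2,
$$
V=y(\nu)-\mathcal L=-\tau\log(B/\tau)-\tau+g=-\tau\big(1+\log(D/\tau)\big)+o(\tau).
$$
Restoring the constants gives part 2. ∎
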